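# Asynchrony Makes Optimal Multiuser Detection Local on Every SCMA Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal multiuser detection for sparse code multiple access (SCMA) has, in general, a cost exponential in the number of users. Practical receivers instead rely on local computation on the factor graph, which can fail even when the optimal detector succeeds. We prove that one symbol period of random timing error removes this gap. Consider any factor graph of bounded degree, with any codebooks, channel gains, and finite-duration pulses. If the users' delays carry independent uniform jitter and the frame is long compared with the delay spread, then a detector that sees only a bounded neighborhood of each user approaches the optimal symbol error rate, with an arbitrarily small loss in signal-to-noise ratio. The neighborhood size does not depend on the number of users, and neither does the preamble needed to estimate the delays. The total cost is therefore linear in the number of users, though with a large constant. The graph need not be random or free of short cycles. For synchronous reception the statement is false: we give systems in which the same detector has error rate near 1/2 with synchronous users and near 0 with asynchronous users.

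**Index Terms**—SCMA, NOMA, asynchronous multiuser detection, delay estimation, local algorithms, spatial coupling

## I. Introduction

Non-orthogonal multiple access serves more users than there are orthogonal resource elements (REs), at the price of a harder detection problem. In SCMA [2], each user occupies a few REs and each RE carries a few users, so that the receiver can run the message passing algorithm (MPA) on a sparse factor graph. After a bounded number of iterations, the decision for a user depends only on nearby REs. The design thus rests on the premise that local processing comes close to optimal processing.

This premise can fail. At high load, the received signal as a whole may determine the data while no bounded neighborhood reveals much about it. Most analyses also assume synchronized users, which is difficult to arrange in a massive network.

Wheeler, Tripp, and Natarajan [1] addressed the second difficulty by estimating unknown delays from pilots before decoding. They state a continuous-time model and then restrict the delays to whole symbol periods. In one of their experiments the asynchronous receiver outperformed the synchronous one, which they attribute to the lack of interference on the earliest symbols. With whole-symbol delays and uncoded data, this advantage stays at the edge of the frame. We show that with real-valued delays it reaches the whole frame and makes local detection nearly optimal, whatever the graph.

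### A. Related Work

Verdú derived the optimal asynchronous detector, whose cost is exponential in the number of users [3], and proved that the worst-case detection problem is NP-hard [4]. For random sparse signatures of growing degree, Montanari and Tse [5] proved that belief propagation is optimal below a critical load.

Above that load, the known remedy is spatial coupling [7], which Takeuchi, Tanaka, and Kawabata [6] applied to sparse spreading in a dense limit. Rigorous threshold saturation results include [8] for binary codes and [9] for codes over finite fields; see [10] for a recent survey. These analyses use density evolution, and so they concern random ensembles that are locally trees. The idea that asynchrony can imitate coupling is not new. It is discussed, with earlier references, in [11] for coded slotted ALOHA, and a related benefit in unsourced access appears in [12].

Less is known for a given graph. El Alaoui and Montanari [13] showed that, given a little side information, local algorithms are optimal on amenable graphs, and that they can fail on random regular graphs. Rebeschini and van Handel [14] proved locality of high-dimensional filters under a weak interaction condition. Our result needs no amenability, tree structure, or weak interaction.

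The proof borrows two ideas. Differentiating with respect to a shift comes from potential function proofs of threshold saturation, such as [8]. Showing that two ordered quantities agree because they obey the same sum rule comes from area theorem arguments [5], [15]. The new step is to split the shift into the delays of the individual users. This gives a sum rule that holds locally and makes density evolution unnecessary.

### B. Contributions

For every SCMA system of bounded degree with jittered delays, we establish the following.

- An estimator of radius $r$ is within $O(N/r)$, in weighted mean square error, of a genie that knows all data beyond distance $r$. Here $N$ is the frame length (Theorem 1).
- A receiver of linear complexity that does not know the delays approaches the error rate of the optimal detector that does (Theorem 2). The sum rate is also determined locally (Corollary 1).
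- With rectangular pulses, asynchrony never lowers the sum rate (Theorem 3). Without asynchrony, local detection can fail completely (Theorem 4).

Section II describes the model. Section III presents the receiver and its analysis. Section IV compares asynchronous with synchronous reception, and Section V concludes.

## II. System Model

### A. Synchronous SCMA

There are $J$ users and $K$ REs. RE $k$ carries the nonempty set of users $\Omega_k$, and user $j$ occupies the set of REs $\Lambda_j$, where $|\Omega_k|\le\eta$ and $|\Lambda_j|\le d$. Two users are adjacent if they share an RE. Distances between users refer to this adjacency.

User $j$ sends a frame of symbols $X_{jn}$, $0\le n<N$. All symbols are independent and uniform on $\{1,\dots,M\}$. The codebook maps symbol $x$ to the entry $c_{jk}(x)\in\mathbb C$ on RE $k$, with $|c_{jk}(x)|\le1$. With channel gains $h_{jk}$, the synchronous receiver observes

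$$y_k[n]=\sqrt\gamma\sum_{j\in\Omega_k}h_{jk}c_{jk}(X_{jn})+z_k[n].\tag{1}$$

The noise has independent standard Gaussian real and imaginary parts, and $\gamma$ scales the signal-to-noise ratio (SNR). Logarithms are natural.

### B. Asynchronous SCMA Reception

Take the symbol period as the unit of time. With delays $\tau=(\tau_1,\dots,\tau_J)$, RE $k$ receives

$$Y_k(t)=\sqrt\gamma\,S_k(t)+Z_k(t),\qquad S_k(t)=\sum_{j\in\Omega_k}\sum_{n=0}^{N-1}c_{jk}(X_{jn})\,g_{jk}(t-n-\tau_j).\tag{2}$$

The $Z_k$ are independent standard white noises for the real inner product $\langle f,g\rangle=\mathrm{Re}\int\bar fg$.

The received pulse $g_{jk}$ includes the channel gain and any multipath, and it is known to the receiver. It vanishes outside $[0,L]$, for an integer $L\ge1$, and has total variation at most $A$ on $\mathbb R$. Hence

$$|g_{jk}|\le A/2,\qquad \|g_{jk}(\cdot-\theta)-g_{jk}\|_1\le A|\theta|.\tag{3}$$

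Rectangular pulses $g_{jk}=h_{jk}1_{[0,1)}$ give the continuous-time model of [1], which reduces to (1) at $\tau=0$. Since $A$ is arbitrary, restricting to $\gamma\le1$ loses no generality.

The delays are independent, and

$$\tau_j\ \text{is uniform on}\ [a_j,a_j+1],\tag{4}$$

where $D\ge1$ is an integer and the offsets $a_j\in[0,D-1]$ are arbitrary. This describes worst-case delays with one symbol of jitter, which the users may add themselves. By conditioning on integer parts, the results also cover independent delays uniform on $[0,D]$.

We call $d,\eta,M,A,L$ the *local parameters*. A *system* is any choice of $J$, $K$, graph, codebooks, pulses, and offsets that respects them. None of these choices is random.

The symbol error rate (SER) is averaged over the $JN$ symbols and, unless stated otherwise, over the delays. Our benchmark is $\mathrm{SER}^\star(\gamma)$, the least SER of any detector that observes all REs and knows $\tau$.

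## III. Proposed Approach

### A. Delay Estimation and Local Detection

As in [1], the receiver first estimates the delays from random pilots. User $j$ sends $P$ known independent uniform signs $b_{jn}$ on each of its REs, followed by $D+L$ silent periods. Taking $\gamma=1$, the receiver correlates the received preamble $Y_k^{\rm pre}$ with the shifted pilots:

$$T_j(\theta)=\frac1P\sum_{k\in\Lambda_j}\Big\langle Y^{\rm pre}_k,\ \sum_{n=0}^{P-1}b_{jn}\,g_{jk}(\cdot-n-\theta)\Big\rangle .$$

Let $B_r(j)$ be the set of REs occupied by users within distance $r$ of $j$, and let $\nu=\lceil P^{1/3}\rceil$.

> **Algorithm 1: Delay Estimation and Local Detection**
>
> 1. For each user $j$, let $\hat\tau_j$ maximize $T_j$ over $\{0,1/\nu,2/\nu,\dots,D\}$.
> 2. For each user $j$, compute the posterior of each $X_{jn}$ given $(Y_k)_{k\in B_r(j)}$, using $\hat\tau$ in place of $\tau$.
> 3. Output the most likely value of each symbol.

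Step 2 involves at most $(d\eta)^{r+1}$ users for each $j$. The total cost is thus linear in $J$, even with exhaustive summation. If the factor graph has girth greater than $4r+4$, Step 2 amounts to $r+1$ iterations of MPA with each user's frame treated as one variable.

We write $\mathrm{SER}_r(\gamma)$ for the error rate of Steps 2 and 3 when the true delays are used.

### B. Theoretical Results

The proof runs as follows. Let the SNR decrease over the frame, and ask how much information is lost when every user is delayed slightly. Counted by REs, the loss is a sum of estimation errors, which shrink as more is observed. Counted by users, it is a sum of mutual informations, which grow as more is observed. We show that the two counts nearly agree both for a local observer and for a genie. The two observers must then have nearly the same estimation errors.

For the analysis, we replace (2) by the weighted channel

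$$Y_k(t)=\sqrt{w(t)}\,S_k(t)+Z_k(t).\tag{5}$$

The weight $w:\mathbb R\to[0,1]$ is *admissible* if it is Lipschitz, nonincreasing, and zero on $[N,\infty)$.

A *view* $\mathcal V=(B,U)$ consists of a set of REs and a set of symbols. Its observer knows $\tau$, the signals $Y_B$, and the symbol values $X_U$. Inclusions and unions of views are taken componentwise. Define

$$m_k^{\mathcal V}(t)=\mathbb E\,\big|S_k(t)-\mathbb E[S_k(t)\mid\mathcal V]\big|^2,\qquad \mu_k(\mathcal V)=\int(-w'(t))\,m_k^{\mathcal V}(t)\,dt .$$

Let $\iota_j(\mathcal V)$ be the mutual information $I(X_{j0};Y_B,X_U)$ at fixed delays with $\tau_j=a_j$, averaged over the other delays. Enlarging a view can only decrease $\mu_k$ and increase $\iota_j$.

Index the symbols by $u=(j,n)$, and let $\xi$ be the real vector with entries $\xi_{ux}=1\{X_u=x\}$. Then $S_k=\sum_{u,x}\xi_{ux}\phi_{kux}$, where

$$\phi_{kux}(t)=c_{jk}(x)\,g_{jk}(t-n-\tau_j)$$

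for $j\in\Omega_k$, and $\phi_{kux}=0$ otherwise. For a bounded real function $v$, let $G_k[v]$ be the matrix with entries $\langle\phi_{kux},v\,\phi_{ku'x'}\rangle$. Write $G_k=G_k[w]$ and $\partial_j=\partial/\partial\tau_j$. Finally, set

$$\pi^{\mathcal V}=\mathbb E[\xi\mid\mathcal V],\qquad E^{\mathcal V}=\mathbb E\big[(\xi-\pi^{\mathcal V})(\xi-\pi^{\mathcal V})^T\mid\tau\big].$$

Given $\tau$, observing $Y_B$ is equivalent to observing $G^{1/2}\xi$ in standard Gaussian noise, where $G=\sum_{k\in B}G_k$.

We begin with four lemmas, the first of which is known.

**Lemma 1** (matrix I-MMSE relation [16], [17]). *Let $\xi$ be a real random vector with finitely many values, and let $Z$ be an independent standard Gaussian vector. For positive semidefinite $G$, let $I(G)=I(\xi;G^{1/2}\xi+Z)$, and let $E(G)$ be the error covariance of the conditional mean of $\xi$. Then $E$ is continuous, $I$ is concave, and*

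$$I(G')-I(G)=\frac12\int_0^1\mathrm{tr}\big[(G'-G)\,E(G+\lambda(G'-G))\big]\,d\lambda .$$

Averaging over the values of $X_U$ gives the same formula for conditional mutual information.

**Lemma 2.** *Let $w$ be admissible. Each $G_k$ is Lipschitz in $\tau$, and the entries of $\partial_jG_k$ have magnitude at most $A^2$. For every RE $k$ and every view $\mathcal V$,*

$$\sum_{j\in\Omega_k}\mathbb E\,\mathrm{tr}\big[\partial_jG_k\,E^{\mathcal V}\big]=-\mu_k(\mathcal V).\tag{6}$$

*For every user $j$ and every view $\mathcal V=(B,U)$ such that $\Lambda_j\subseteq B$ and $U$ contains no symbol of user $j$,*

$$\sum_{k\in\Lambda_j}\mathbb E\,\mathrm{tr}\big[\partial_jG_k\,E^{\mathcal V}\big]=-2\,\iota_j(\mathcal V).\tag{7}$$

*Proof.* By (3), moving one of the two pulses in an entry of $G_k$ by $\theta$ changes that entry by at most $A^2|\theta|/2$. This proves the first claim. By Rademacher's theorem, $G_k$ is differentiable at almost every $\tau$.

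Adding $\theta$ to all delays has the same effect on $G_k$ as replacing $w(t)$ by $w(t+\theta)$. Hence $\sum_{j\in\Omega_k}\partial_jG_k=G_k[w']$ almost everywhere. Since $\mathbb E\,\mathrm{tr}[G_k[w']E^{\mathcal V}]=\int w'\,m_k^{\mathcal V}$, we obtain (6).

For (7), fix the other delays and let $f(\tau_j)=I(X;Y_B\mid X_U)$. By Lemma 1, $f$ is Lipschitz and, almost everywhere,

$$f'=\frac12\sum_{k\in\Lambda_j}\mathrm{tr}\big[\partial_jG_k\,E^{\mathcal V}\big].$$

By (4), the average of $f'$ over $\tau_j$ is $f(a_j+1)-f(a_j)$.

At $\tau_j=a_j$, the chain rule and the independence of the symbols give

$$f(a_j)=I(X_{j0};Y_B,X_U)+I(X;Y_B\mid X_U,X_{j0}).$$

In the last term, the waveform of $X_{j0}$ is known and can be subtracted. User $j$ is then left with independent uniform symbols starting at times $a_j+1,\dots,a_j+N-1$. At $\tau_j=a_j+1$, the user has such symbols at the same times, and one more starting at $a_j+N\ge N$. That symbol is not observed, because $w$ vanishes on $[N,\infty)$. The last term therefore equals $f(a_j+1)$. Averaging over the other delays gives (7). ∎

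The next lemma converts a gap in mean square error into a gap in error probability. It requires no minimum distance between codewords.

**Lemma 3.** *Let $\mathbf s_1,\dots,\mathbf s_M,\mathbf v_1,\dots,\mathbf v_Q$ be vectors of norm at most $R$ in a real Hilbert space. Let $X$ be uniform on $\{1,\dots,M\}$, let $V$ take values in $\{1,\dots,Q\}$, let $Z$ be standard white noise, and let $\mathcal A\subseteq\mathcal B$ be $\sigma$-fields. Suppose that $X$, $Z$, and $(V,\mathcal B)$ are independent. Put $W=\mathbf s_X+\mathbf v_V$ and $O=W+Z$, and let $p_e(\cdot)$ be the least error probability for $X$ from the indicated data. For every $\varepsilon>0$ there is $C=C(\varepsilon,M,Q,R)$ such that*

$$p_e(O,\mathcal A)-p_e(O,\mathcal B)\le\varepsilon+C\,\mathbb E\big\|\mathbb E[W\mid O,\mathcal B]-\mathbb E[W\mid O,\mathcal A]\big\|^2 .$$

*Proof.* Only the span of the vectors matters, so we may work in $\mathbb R^{M+Q}$ with standard Gaussian density $\varphi$. For a law $p$ of $V$, let

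$$f_p(o)=\sum_ip_i\,\varphi(o-\mathbf v_i),\qquad F_p(o)=\frac1M\sum_xf_p(o-\mathbf s_x).$$

Under $p$, the density of $O$ is $F_p$, and the conditional mean of $W$ given $O=o$ is $o+\nabla\log F_p(o)$. The best probability of a correct decision is

$$\kappa(p)=\frac1M\int\max_xf_p(o-\mathbf s_x)\,do .$$

Define

$$\Phi(p,q)=\int\|\nabla\log F_p-\nabla\log F_q\|^2\,F_p .$$

The norm in this integral is at most $4R$. By dominated convergence, $\kappa$ and $\Phi$ are continuous on the compact set of all $(p,q,\mathbf s,\mathbf v)$.

If $\Phi(p,q)=0$, then $F_p/F_q$ is constant, so $F_p=F_q$. Taking Fourier transforms gives

$$(\hat f_p-\hat f_q)(\omega)\sum_xe^{i\langle\omega,\mathbf s_x\rangle}=0 .$$

The sum is analytic and nonzero at the origin, so it is nonzero almost everywhere. Thus $f_p=f_q$ and $\kappa(p)=\kappa(q)$.

It follows that $\Phi$ is bounded away from zero on the compact set where $\kappa(p)-\kappa(q)\ge\varepsilon$. Hence $\kappa(p)-\kappa(q)\le\varepsilon+C\Phi(p,q)$ everywhere, for some $C$. Take $p$ and $q$ to be the conditional laws of $V$ given $\mathcal B$ and $\mathcal A$, respectively, and take expectations. ∎

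**Lemma 4.** *At $\gamma=1$, the SER of Algorithm 1 is at most*

$$\mathrm{SER}_r(1)+C_1N(d\eta)^{r+1}D^{1/4}P^{-1/6},$$

*where $C_1$ depends only on the local parameters.*

*Proof.* Fix $\tau$. Implied constants below depend only on the local parameters. Let

$$e_j(\theta)=\sum_{k\in\Lambda_j}\|g_{jk}(\cdot-\theta)-g_{jk}(\cdot-\tau_j)\|^2 .$$

Then $\mathbb E\,T_j(\theta)=\sum_{k\in\Lambda_j}\|g_{jk}\|^2-\frac12e_j(\theta)$.

The difference $T_j(\theta)-\mathbb E\,T_j(\theta)$ is the sum of a noise term of variance $O(1/P)$ and of $O(P)$ products $b_{jn}b_{in'}$, $(i,n')\ne(j,n)$, with coefficients $O(1/P)$. Distinct products are orthonormal, and each occurs at most $2d$ times. So $T_j(\theta)$ has variance $O(1/P)$.

By (3), the grid point nearest $\tau_j$ has $e_j\le dA^2/\nu$. Comparing $\hat\tau_j$ with that point gives

$$e_j(\hat\tau_j)\le dA^2/\nu+4\max_\theta|T_j(\theta)-\mathbb E\,T_j(\theta)|,$$

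where the maximum runs over the $D\nu+1$ grid points. The expected maximum is $O(\sqrt{D\nu/P})$, so $\mathbb E\,e_j(\hat\tau_j)=O(\sqrt D\,P^{-1/3})$.

Now condition also on the preamble, which is independent of the data frame given $\tau$. For any data, the noiseless signals on $B_r(j)$ under $\tau$ and under $\hat\tau$ differ in norm by at most $\zeta=N\sum_i\sqrt{e_i(\hat\tau_i)}$. The sum has at most $(d\eta)^{r+1}$ terms. The two joint laws of the data and these observations are then within $\zeta/2$ in total variation. A rule that is optimal under one law is within $\zeta$ of optimal under the other. Jensen's inequality applied to $\mathbb E\,\zeta$ completes the proof. ∎

We now compare two families of views. The *local view* $\mathcal F^\ell(j)$ contains the REs in $B_\ell(j)$ and no symbols. The *genie view* $\mathcal W^\ell(j)$ contains all REs and the symbols of all users at distance greater than $\ell$ from $j$. For either family, $\mathcal V^\ell(\Omega_k)$ denotes the union of $\mathcal V^\ell(j)$ over $j\in\Omega_k$. The full view $\mathcal Y$, with all REs and no symbols, lies between the two families.

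**Theorem 1.** *For every system, every admissible weight, and all $N,r\ge1$,*

$$\frac1J\sum_{k=1}^K\Big[\mu_k\big(\mathcal F^r(\Omega_k)\big)-\mu_k\big(\mathcal W^r(\Omega_k)\big)\Big]\le\frac{C_0N}{r},\qquad C_0=24A^2d\eta^2L\log M .$$

*Proof.* Let $\mathcal V$ stand for either family. For $\ell\ge1$, define

$$R_\ell^{\mathcal V}=\sum_k\mu_k\big(\mathcal V^\ell(\Omega_k)\big)-2\sum_j\iota_j\big(\mathcal V^\ell(j)\big).$$

Apply (6) to each term of the first sum and (7) to each term of the second. Both become sums over the edges of the factor graph, and

$$R_\ell^{\mathcal V}=\sum_k\sum_{j\in\Omega_k}\mathbb E\,\mathrm{tr}\Big[\partial_jG_k\big(E^{\mathcal V^\ell(j)}-E^{\mathcal V^\ell(\Omega_k)}\big)\Big].\tag{8}$$

We first bound one term of (8). Its two views are nested. By orthogonality of conditional expectations,

$$E^{\mathcal V^\ell(j)}-E^{\mathcal V^\ell(\Omega_k)}=\mathbb E[\delta\delta^T\mid\tau],\qquad \delta=\pi^{\mathcal V^\ell(\Omega_k)}-\pi^{\mathcal V^\ell(j)}.$$

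Let $\delta_u\in\mathbb R^M$ be the block of $\delta$ for symbol $u$. A block of $\partial_jG_k$ vanishes unless its two symbols belong to users in $\Omega_k$ and start within time $L$ of each other. Each symbol has at most $\eta(2L+1)\le3\eta L$ such partners. The entry bound of Lemma 2 and the inequality $2ab\le a^2+b^2$ give

$$|\delta^T(\partial_jG_k)\,\delta|\le3\eta LA^2\sum_{i\in\Omega_k}\sum_{n=0}^{N-1}\|\delta_{(i,n)}\|_1^2 .\tag{9}$$

Next we sum over $\ell$. Fix $u=(i,n)$ with $i\in\Omega_k$, and let $H_u(\ell)=H(X_u\mid\mathcal V^\ell(i))$. Any two users of $\Omega_k$ are within distance one, so

$$\mathcal F^{\ell-1}(i)\subseteq\mathcal F^\ell(j)\subseteq\mathcal F^\ell(\Omega_k)\subseteq\mathcal F^{\ell+1}(i),$$

$$\mathcal W^{\ell+1}(i)\subseteq\mathcal W^\ell(j)\subseteq\mathcal W^\ell(\Omega_k)\subseteq\mathcal W^{\ell-1}(i).$$

Pinsker's inequality therefore gives

$$\mathbb E\|\delta_u\|_1^2\le2\big[H(X_u\mid\mathcal V^\ell(j))-H(X_u\mid\mathcal V^\ell(\Omega_k))\big]\le2\,|H_u(\ell-1)-H_u(\ell+1)| .$$

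The sequence $H_u(\ell)$ is monotone and lies in $[0,\log M]$. The right side thus sums to at most $4\log M$ over $\ell\ge1$. There are at most $dJ$ edges in (8) and at most $\eta N$ symbols in (9), so

$$\sum_{\ell\ge1}|R_\ell^{\mathcal V}|\le dJ\cdot3\eta LA^2\cdot\eta N\cdot4\log M=\tfrac12C_0JN .\tag{10}$$

Finally, $\mathcal F^\ell(j)\subseteq\mathcal W^\ell(j)$ implies $\iota_j(\mathcal F^\ell(j))\le\iota_j(\mathcal W^\ell(j))$. Hence

$$\sum_k\Big[\mu_k\big(\mathcal F^\ell(\Omega_k)\big)-\mu_k\big(\mathcal W^\ell(\Omega_k)\big)\Big]\le R^{\mathcal F}_\ell-R^{\mathcal W}_\ell .$$

The left side is nonincreasing in $\ell$. Averaging over $\ell=1,\dots,r$ and using (10) proves the theorem. ∎

We now return to the physical channel (2), where the SNR is constant and the whole frame is observed. The following is the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c$, depending only on $\varepsilon$ and the local parameters, with the following property. If $N\ge cD$ and $r\ge cN$, then every system satisfies*

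$$\mathrm{SER}_r(\gamma)\le\mathrm{SER}^\star\big((1-\varepsilon)\gamma\big)+\varepsilon\qquad\text{for all }0<\gamma\le1 .\tag{11}$$

*Moreover, there is a preamble length $P$, depending only on $\varepsilon,D,N,r$ and the local parameters, for which Algorithm 1 at $\gamma=1$ has SER at most $\mathrm{SER}^\star(1-\varepsilon)+2\varepsilon$.*

*Proof.* The last statement follows from (11) and Lemma 4. By absorbing $\sqrt\gamma$ into the pulses, it suffices to prove (11) for $\gamma=1$.

For $0\le\lambda\le\varepsilon/2$, consider (5) with the admissible weight

$$w_\lambda(t)=\Big(1-\lambda-\frac{\varepsilon\,t_+}{2N}\Big)\min\{1,(N-t)_+\}.$$

On $(0,N-1)$ we have $1-\varepsilon\le w_\lambda\le1$ and $-w_\lambda'=\varepsilon/(2N)$.

Let $\mathcal T$ be the set of the last $D+L$ symbols of every user. Let $\mathcal G$ be the view with all REs and the symbols in $\mathcal T$. Every symbol outside $\mathcal T$ has its waveform inside $[0,N-1]$. An SNR can always be lowered by scaling the signal and adding noise, so two comparisons hold:

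- The view $\mathcal G$ can simulate the entire output of (2) at SNR $1-\varepsilon$. Its optimal SER is at most $\mathrm{SER}^\star(1-\varepsilon)$.
- The local observations from (2) at SNR $1$ can simulate those from (5). So $\mathrm{SER}_r(1)$ is at most the optimal SER of the views $\mathcal F^r(j)$.

It remains to compare $\mathcal F^r(j)$ with $\mathcal G$ in the weighted channel, for one value of $\lambda$.

We first compare mean square errors. The quantity

$$I(X_{\mathcal T};Y\mid\tau)=I(X;Y\mid\tau)-I(X;Y\mid X_{\mathcal T},\tau)$$

lies between $0$ and $J(D+L)\log M$. By Lemma 1, it decreases in $\lambda$ at rate at least $\frac12\sum_k\int_0^{N-1}(m_k^{\mathcal Y}-m_k^{\mathcal G})\,dt$. Hence some $\lambda\in[0,\varepsilon/2]$ satisfies

$$\sum_k\int_0^{N-1}\big(m_k^{\mathcal Y}-m_k^{\mathcal G}\big)\,dt\le\frac{4J(D+L)\log M}{\varepsilon}.$$

Fix this $\lambda$. Apply Theorem 1 at radius $r-1$, using $\mathcal Y\subseteq\mathcal W^{r-1}(\Omega_k)$, and add the result to the last display. This gives

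$$\frac1{JN}\sum_k\int_0^{N-1}\Big(m_k^{\mathcal F^{r-1}(\Omega_k)}-m_k^{\mathcal G}\Big)dt\le\Gamma,\qquad \Gamma=\frac{2C_0N}{\varepsilon(r-1)}+\frac{4(D+L)\log M}{\varepsilon N}.\tag{12}$$

For a symbol $u=(j,n)\notin\mathcal T$, let $\mathcal I_u=[n+\tau_j,\,n+\tau_j+L]$ and

$$\Delta_u=\sum_{k\in\Lambda_j}\mathbb E\int_{\mathcal I_u}\big|\mathbb E[S_k(t)\mid\mathcal G]-\mathbb E[S_k(t)\mid\mathcal F^r(j)]\big|^2dt .$$

For $k\in\Lambda_j$ we have $\mathcal F^{r-1}(\Omega_k)\subseteq\mathcal F^r(j)\subseteq\mathcal G$. Given $\tau$, the expected integrand is therefore at most the difference between the mean square errors of $\mathcal F^{r-1}(\Omega_k)$ and $\mathcal G$. On each RE, almost every time lies in at most $\eta L$ of the intervals $\mathcal I_u$. Thus (12) yields

$$\frac1{JN}\sum_{u\notin\mathcal T}\Delta_u\le\eta L\,\Gamma .$$

We now pass to error probabilities. Fix $u\notin\mathcal T$, condition on $\tau$, and apply Lemma 3 with the following choices:

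- $X=X_u$, and $O$ is the restriction of $(Y_k)_{k\in\Lambda_j}$ to $\mathcal I_u$.
- $V$ lists the other symbols that contribute to $O$. There are at most $3d\eta L$ of them.
- $\mathcal A$ and $\mathcal B$ are generated by the data of $\mathcal F^r(j)$ and $\mathcal G$ with $O$ removed.

The symbol $X_u$ affects no observation other than $O$, and the noise is white, so the independence hypothesis holds. The values of $Q$ and $R$ are bounded in terms of the local parameters. Since $w_\lambda\le1$, averaging over $\tau$ shows that the two error probabilities for $X_u$ differ by at most $\varepsilon/2+C\Delta_u$. Here $C$ depends only on $\varepsilon$ and the local parameters.

Counting every symbol of $\mathcal T$ as an error, we conclude that

$$\mathrm{SER}_r(1)\le\mathrm{SER}^\star(1-\varepsilon)+\frac\varepsilon2+\frac{D+L}N+C\eta L\,\Gamma .$$

When $N\ge cD$ and $r\ge cN$ with $c$ large enough, the last two terms sum to at most $\varepsilon/2$. ∎

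Theorem 2 also compares the two detectors at equal SNR. Since $0\le\mathrm{SER}^\star\le1$, integrating (11) gives

$$\int_0^1\big(\mathrm{SER}_r(\gamma)-\mathrm{SER}^\star(\gamma)\big)\,d\gamma\le2\varepsilon .$$

Theorem 1 further shows that the global wiring of the graph has little effect on the sum rate.

**Corollary 1.** *For the channel (2) at $\gamma=1$, there are numbers $\rho_k$, each determined by the part of the system within distance $r+1$ of $\Omega_k$, such that*

$$\frac1{JN}\Big|I(X;Y\mid\tau)-\sum_k\rho_k\Big|\le\frac{C_0N}{2r}+\frac{(D+L)\log M}{N}.$$

*Proof.* Use the admissible weights $\min\{1,(\lambda-t)_+\}$ for $0\le\lambda\le N$. The mutual information is zero at $\lambda=0$. By Lemma 1, its derivative in $\lambda$ is $\frac12\sum_k\mu_k(\mathcal Y)$.

At $\lambda=N$, the weighted channel and (2) are equivalent once $X_{\mathcal T}$ is given. Their mutual informations therefore differ by at most $J(D+L)\log M$. Set $\rho_k=\frac12\int_0^N\mu_k(\mathcal F^r(\Omega_k))\,d\lambda$, and apply Theorem 1 for each $\lambda$. ∎

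## IV. Comparison with Synchronous Reception

In this section the pulses are rectangular, as in [1]. We first check that locality is not bought with a loss of sum rate. The effect of asynchrony on capacity has been studied for Gaussian inputs [18]. The following comparison holds for fixed finite codebooks.

**Theorem 3.** *For every system with rectangular pulses, every SNR, and every fixed $\tau$, the mutual information $I(X;Y)$ is at least its value at $\tau=0$.*

*Proof.* For $\theta\in[0,1)$, let $G^{(\theta)}$ be the Gram matrix of the discrete channel that observes $\sqrt\gamma\,S_k(\theta+m)$ in independent standard noise, for all $k$ and all integers $m$. The Gram matrix of (2) is $\int_0^1G^{(\theta)}d\theta$. By the concavity in Lemma 1, it suffices to prove the bound for each $G^{(\theta)}$.

Each symbol is present at exactly one sampling time. Hence $I(G^{(\theta)})=\sum_mf(U_m)$, where $U_m$ is the set of users active at time $\theta+m$, and $f(U)=I(X_U;y\mid X_{U^c})$ refers to a single use of (1). The chain rule and the independence of the inputs give

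$$f(U)\ge\sum_{j\in U}I(X_j;y\mid X_1,\dots,X_{j-1}).$$

Every user belongs to exactly $N$ of the sets $U_m$. So $\sum_mf(U_m)\ge Nf(\{1,\dots,J\})$, which is the synchronous value. ∎

Next we show that Theorem 2 fails without asynchrony.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there are $d,\eta,A$ such that, for every $r$, some system with $M=2$ and rectangular pulses has both of the following properties for all $N$.*

1. *For every fixed $\tau\in[0,1]^J$, $\mathrm{SER}^\star(1/2)\le\varepsilon$.*
2. *For $\tau=0$, $\mathrm{SER}_r(\gamma)\ge1/2-\varepsilon$ at every SNR.*

*Proof.* Fix an integer $\beta\ge\max\{16,\varepsilon^{-2}\}$, and put $\alpha=\varepsilon/8$ and $\eta=\beta d$. Take a factor graph with all user degrees $d$, all RE degrees $\eta$, and girth greater than $4r+4$. Such graphs exist for all $d,\eta\ge2$ [19]. Then $J=\beta K$. Use symbols $x=\pm1$, gains $A/2$, and codebooks $c_{jk}(x)=\sigma_{jk}x$, where the $\sigma_{jk}$ are signs.

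We first choose the signs, by drawing them independently and uniformly. Fix $z\in\{0,\pm1\}^J$ with at least $\alpha J$ nonzero entries. Counting edges shows that at least $\alpha K/2$ REs each contain at least $\alpha\eta/2$ users from the support of $z$. On these REs, the sums $\sum_{j\in\Omega_k}\sigma_{jk}z_j$ are independent, and each vanishes with probability at most $(\alpha\eta/2)^{-1/2}$.

The probability that fewer than $\alpha K/4$ sums are nonzero is thus at most $2^K(\alpha\eta/2)^{-\alpha K/8}$. For $d$ large in terms of $\varepsilon$, this is less than $3^{-\beta K}$. By the union bound, we can fix signs for which every such $z$ gives at least $\alpha K/4$ nonzero sums.

For the first property, take two data arrays that differ in at least $4\alpha JN$ symbols. The signals occupy an interval of length at most $2N$. Hence at least $\alpha J$ users differ throughout a set of times of measure at least $2\alpha N$. At each such time, the two signals differ by at least $A$ on at least $\alpha K/4$ REs. Their squared distance at SNR $1/2$ is therefore at least $A^2\alpha^2KN/4$.

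By the union bound, maximum likelihood detection makes $4\alpha JN=\varepsilon JN/2$ or more errors with probability at most

$$2^{\beta KN}\exp(-A^2\alpha^2KN/32).$$

For $A$ large in terms of $\varepsilon$, this is at most $\varepsilon/2$, and the first property follows.

For the second property, different symbol times are independent, so we consider one of them. Give the detector the noiseless sums, which can only help it. Its neighborhood is a tree rooted at the user of interest.

We claim that, for each user $i$ in this tree, the laws of the observations below $i$ given $X_i=1$ and given $X_i=-1$ are within $2/\sqrt\beta\le1/2$ in total variation. This is trivial at the leaves.

Suppose that the claim holds for the users below $i$. A binary-input channel with total variation at most $1/2$ can be simulated from a channel that reveals its input with probability $1/2$ and erases it otherwise. Replace the subtrees by such channels. Up to a known sign, each child RE of $i$ then shows the sum of $X_i$ and $m$ independent uniform signs, where $m\sim\mathrm{Bin}(\eta-1,1/2)$ is known.

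By symmetry, the posterior mean $b$ of $X_i$ from this RE is that sum divided by $m+1$. So $\mathbb E[b^2\mid m]=1/(m+1)$, and the Bhattacharyya coefficient of the RE satisfies

$$\mathbb E\sqrt{1-b^2}\ \ge\ 1-\mathbb E\,\frac1{m+1}\ \ge\ 1-\frac2\eta .$$

These coefficients multiply over the at most $d$ child REs, and their product is at least $1-2/\beta$. The total variation is then at most $\sqrt{1-(1-2/\beta)^2}\le2/\sqrt\beta$, which proves the claim. At the root, the error probability is at least $1/2-\beta^{-1/2}\ge1/2-\varepsilon$. ∎

To combine the results, take the local parameters from Theorem 4, set $D=1$, and choose $N$, $r$, and $P$ by Theorem 2. Then take the system that Theorem 4 gives for this $r$. With synchronized users, every detector of radius $r$ has SER at least $1/2-\varepsilon$. With unknown delays uniform on one symbol period, Algorithm 1 has SER at most $3\varepsilon$ at the same radius and power.

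## V. Conclusion

We have shown that independent uniform timing jitter makes near-optimal SCMA detection a local problem on every graph of bounded degree. A receiver that estimates the delays and examines a fixed neighborhood of each user approaches the optimal error rate, at a cost linear in the number of users. No such guarantee holds for local detection under synchronous reception.

The result concerns scaling with the number of users, and it does not yet give a practical receiver. On graphs with many short cycles, exhaustive local detection costs doubly exponential time in $r$, and the constant in Lemma 3 is not explicit. The preamble may be longer than one frame, so its overhead is small only if the delays persist over many frames. The guarantees are averages over users and delays, and they assume known channel responses. It remains open whether ordinary symbol-level MPA has a similar guarantee, whether joint estimation can replace the preamble, and what happens for arbitrary dense signatures.
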